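# The Complexity of Strategyproof Student-Project-Resource Matching: One Missing Seat Can Cost Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In student-project-resource matching, the seats of a project come from the resources it receives. Resources and project priorities are public, while student preferences are private. No mechanism is strategyproof and stable in every market, so a designer must ask whether her own market has one, and what it costs to run. We study these questions when students may report any strict preference and projects may find students unacceptable. Our hard markets have $n$ students and $n-1$ identical one-seat resources, so feasibility is trivial.

We prove that deciding whether a market has a strategyproof stable mechanism is NEXP-complete, and EXP-complete if lotteries are allowed. We then give a family of markets where a stable matching can always be found in polynomial time and a strategyproof stable mechanism exists, yet every algorithm implementing one, even with randomization, has worst-case time $2^{\Omega(n)}$ for infinitely many $n$. This bound needs no complexity assumption. On a second family, no polynomial-time stable mechanism is even $n^{-5}$-strategyproof, unless PSPACE = BPP. These results also hold for the weaker notion of cutoff stability.

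## 1 Model

We work in the student-project-resource (SPR) model of Ismaili [13], and keep the public data apart from the students' reports. We write $[k]=\{1,\ldots,k\}$.

**Definition 1 (Market).** A market consists of:

- a set $S$ of $n$ students, a set $P$ of projects and a set $R$ of resources;
- for each project $p$, a strict order $\succ_p$ on $S\cup\{\emptyset\}$;
- for each resource $r$, a capacity $q_r\in\mathbb N_{>0}$ and a nonempty set $T_r\subseteq P$ of compatible projects.

Student $s$ is *eligible* for the projects in $E_s=\{p\mid s\succ_p\emptyset\}$. A *profile* gives each student a strict order $\succ_s$ on $P\cup\{\emptyset\}$. She *lists* the projects that she ranks above $\emptyset$.

**Definition 2 (Matching).** A matching $Y$ assigns each student $s$ either $\emptyset$ or a project of $E_s$ that she lists. It is *feasible* if each resource $r$ can be allocated to one project of $T_r$ so that every project has at least as much capacity as it has students.

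**Definition 3 (Stability).** Given a feasible matching $Y$, student $s$ *desires* $p$ if $p\in E_s$ and $p\succ_s Y(s)$. Such a pair $(s,p)$ is:

- *envious* if $s\succ_p s'$ for some $s'$ with $Y(s')=p$;
- *claiming* if moving $s$ to $p$ gives a feasible matching, possibly under another allocation.

The matching is *stable* if no pair is envious or claiming. It is *cutoff stable* [2, 4] if no pair is envious and, for every claiming pair $(s,p)$, some student $s'\succ_p s$ desires $p$ while $(s',p)$ is not claiming. It is *Pareto efficient* if no feasible matching is weakly better for all students and strictly better for one.

Stable matchings are cutoff stable. The former may fail to exist, whereas the latter always exist [2].

**Definition 4 (Mechanism).** A mechanism for a market maps each profile to a lottery over feasible matchings.

- It is *deterministic* if each lottery is a single matching.
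- It is stable, cutoff stable or Pareto efficient if every matching drawn with positive probability is.
- It is *$\varepsilon$-strategyproof* if, for every profile, student $s$ and $o\in P\cup\{\emptyset\}$, no misreport by $s$ raises by more than $\varepsilon$ her probability of getting $o$ or better. *Strategyproof* means $\varepsilon=0$.

A deterministic mechanism is *group strategyproof* if no coalition has a misreport that helps one member and hurts none.

**Definition 5 (One-short market).** A market is one-short if it has $n-1$ resources, each of capacity one and compatible with every project.

In a one-short market, a matching is feasible exactly when somebody is unmatched.

**Example 1** (Cho et al. [4, Theorem 4.1]). Take two students, one seat, and priorities $s_b\succ_{p_a}s_a\succ_{p_a}\emptyset$ and $s_a\succ_{p_b}s_b\succ_{p_b}\emptyset$. Suppose $s_a$ lists only $p_a$ and $s_b$ lists only $p_b$. One of them, say $s_a$, is unmatched with positive probability.

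Let her report $p_a\succ p_b$ instead. Giving the seat to $s_b$ now creates envy, and placing $s_a$ at $p_b$ lets her claim $p_a$. Hence every cutoff stable mechanism gives her $p_a$, and none is strategyproof.

The example shows that a student cannot be left out when she outranks somebody at that person's chosen project. Here both students are protected in this way. In other markets, such as those where all projects use a common order, a strategyproof stable mechanism does exist. The next section studies the boundary between the two cases.

## 2 The Complexity of Strategyproof Stability

**Definition 6 (Computational problems).**

- SPR/Det/Exist: Does a given market have a deterministic strategyproof stable mechanism?
- SPR/Lot/Exist: Does a given market have a strategyproof stable mechanism, lotteries allowed?

*Reminder (Exponential time).* The classes E and EXP consist of the languages decidable in time $2^{O(\ell)}$ and $2^{\mathrm{poly}(\ell)}$ on inputs of length $\ell$. NEXP is the nondeterministic version of EXP. By the time hierarchy theorems, some language of E is not decidable in time $O(2^{2\ell})$, and NP $\neq$ NEXP. By padding, E contains an EXP-complete language.

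Brute force gives the upper bounds. A market has exponentially many profiles, matchings and allocations. The table of a deterministic mechanism can therefore be guessed and checked in exponential time, so SPR/Det/Exist is in NEXP. For lotteries, take one variable for each profile and each matching that is stable at it. Strategyproofness is a system of linear inequalities in these variables, so SPR/Lot/Exist is in EXP. Both arguments apply to cutoff stability.

The lower bounds come from embedding an exponentially large linear system in the priorities of a small market.

**Definition 7 (System).** *Variables* are the bit strings of some fixed length. A *literal* is a variable $x$ or its negation $\bar x$. A *system* is a Boolean circuit $\Gamma$ of fan-in at most two whose input encodes four literals $\lambda_1,\ldots,\lambda_4$, a set $K\subseteq[4]$ and a relation $\bowtie\ \in\{\geq,=\}$. Each accepted input stands for the constraint
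$$\sum_{r\in K}v(\lambda_r)\bowtie 1 .$$
Literals may repeat. The unknown $v$ maps literals to $[0,1]$, with $v(\bar x)=1-v(x)$.

We call $v$ an *$\eta$-solution* if every constraint holds up to additive error $\eta$, and a *solution* if $\eta=0$. It is *integral* if its values lie in $\{0,1\}$. The size $|\Gamma|$ counts input wires and gates. When writing constraints, we omit $v$.

**Theorem 1.** *From a system $\Gamma$, one can build in polynomial time a one-short market $M(\Gamma)$ with $n=\Theta(|\Gamma|)$ students, $O(n)$ projects and a distinguished student $s^*$. Given also a variable $x$, one can build in polynomial time a profile $\succ^x$. They have the following properties.*

*(a) At every profile, a stable matching exists and can be found in polynomial time.*

*(b) If $\Gamma$ has a solution, then $M(\Gamma)$ has a strategyproof, stable and Pareto efficient mechanism. If the solution is integral, the mechanism is deterministic and group strategyproof.*

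*(c) For every $\varepsilon$-strategyproof cutoff stable mechanism,*
$$v(x)=\Pr[\,s^*\text{ is matched at }\succ^x\,]$$
*defines an $O(n^3\varepsilon)$-solution of $\Gamma$. In particular, $v$ is a solution when $\varepsilon=0$.*

All hidden constants are absolute. We first draw the consequences, and prove Theorem 1 in Section 2.3.

### 2.1 The Complexity of Existence

**Theorem 2.** *SPR/Det/Exist is NEXP-complete and SPR/Lot/Exist is EXP-complete. Hardness holds for one-short markets in which a stable matching can be found in polynomial time at every profile. The same is true if mechanisms need only be cutoff stable.*

*Proof.* Membership was shown above. For hardness, we use the Cook–Levin tableau of a deterministic one-tape machine that runs within time and space $T$.

The tableau has rows $\tau=0,\ldots,T$ and cells $i=0,\ldots,T+1$. Its entries come from a fixed alphabet and record the tape symbol and, under the head, the state. The two border cells hold a fixed marker. Every other entry of row $\tau+1$ is a fixed function $\Delta$ of the three nearest entries of row $\tau$. Entry $(T,1)$ is $\mathsf{acc}$ or $\mathsf{rej}$.

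Introduce variables $X_{\tau,i,\sigma}$ and the constraints
$$X_{\tau,i,\sigma}\geq1\quad\text{if entry }(\tau,i)\text{ is in row 0 or on the border, and equals }\sigma,\tag{1}$$
$$\bar X_{\tau,i-1,a}+\bar X_{\tau,i,b}+\bar X_{\tau,i+1,c}+X_{\tau+1,i,\Delta(a,b,c)}\geq1 .\tag{2}$$
The indicator of the true tableau satisfies them. Conversely, by induction on $\tau$, every solution, integral or not, gives value 1 to all the true entries.

Let $L\in$ EXP and let $u$ be an input. Take a machine for $L$ with $T=2^{\mathrm{poly}(|u|)}$, and add the constraint $\bar X_{T,1,\mathsf{rej}}\geq1$. A circuit $\Gamma$ that recognizes all these constraints can be built in polynomial time. It has an integral solution if $u\in L$, and no solution otherwise. By Theorem 1, $M(\Gamma)$ has a strategyproof stable mechanism in the first case, and no strategyproof cutoff stable mechanism in the second.

Now let $L\in$ NEXP. Apply the same construction to a verifier whose initial tape holds $u$ and an exponentially long binary certificate. For each certificate cell $i$, replace (1) by $X_{0,i,0}+X_{0,i,1}\geq1$.

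An accepted certificate gives an integral solution. Given an integral solution, choose in each certificate cell a bit whose variable equals 1. The induction above shows that this certificate is not rejected. Thus $\Gamma$ has an integral solution exactly when $u\in L$. For a deterministic mechanism, the solution in Theorem 1(c) is integral, so parts (b) and (c) complete the reduction. Part (a) gives the additional property of the markets. ∎

**Corollary 1.** *The set of one-short markets that have a deterministic strategyproof stable mechanism is in neither NP nor coNP.*

*Proof.* Membership in NP would give NP = NEXP. Membership in coNP would give NP ⊆ NEXP ⊆ coNP, hence NP = coNP = NEXP. ∎

In particular, these markets cannot be characterized by forbidding priority cycles, or any other patterns of polynomial size that can be recognized in polynomial time.

### 2.2 The Complexity of Running a Mechanism

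Suppose now that a suitable mechanism is known to exist. An algorithm receives a market and a profile, may toss fair coins, and returns a matching. Its output distribution is the mechanism that it *implements*. Running time is measured on a multitape Turing machine, in the worst case over profiles and coins.

**Theorem 3.** *There are a constant $c>0$ and one-short markets $M_1,M_2,\ldots$ with the following properties. Market $M_\ell$ has $n_\ell=\Theta(\ell)$ students and $O(\ell)$ projects, and can be built in time polynomial in $\ell$.*

1. *A stable matching can be found in polynomial time at every profile.*
2. *Each $M_\ell$ has a deterministic, group strategyproof, stable and Pareto efficient mechanism.*
3. *Every algorithm, deterministic or randomized, that implements a strategyproof cutoff stable mechanism on each $M_\ell$ takes time at least $2^{cn_\ell}$ for infinitely many $\ell$.*

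*Proof.* Let $L\in$ E be decided by a one-tape machine with $T=2^{O(\ell)}$. Let $\Gamma_\ell$ contain, for every $u\in\{0,1\}^\ell$, a copy of (1) and (2) on variables $X^u_{\tau,i,\sigma}$, together with
$$\bar X^u_{T,1,\mathsf{acc}}+\bar X^u_{T,1,\mathsf{rej}}\geq1 .$$
Variable names have $O(\ell)$ bits. Recognizing a constraint takes a constant number of comparisons and increments of such strings, and the selection of one bit of $u$. Hence $|\Gamma_\ell|=\Theta(\ell)$. The true tableaux form an integral solution. In every solution, $X^u_{T,1,\mathsf{acc}}$ equals 1 if $u\in L$ and 0 otherwise.

Set $M_\ell=M(\Gamma_\ell)$. Properties 1 and 2 follow from Theorem 1(a) and (b). By (c), under every strategyproof cutoff stable mechanism, at the profile of the variable $X^u_{T,1,\mathsf{acc}}$,
$$\Pr[s^*\text{ is matched}]=\begin{cases}1&\text{if }u\in L,\\0&\text{if }u\notin L.\end{cases}\tag{3}$$

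Choose $L$ not decidable in time $O(2^{2\ell})$. Suppose that an implementing algorithm takes at most $2^\ell$ steps for all but finitely many $\ell$. Run it on this profile with all coins set to zero. That run has positive probability, so by (3) it matches $s^*$ exactly when $u\in L$. This decides $L$ deterministically in time $O(2^{2\ell})$, a contradiction. Since $n_\ell=O(\ell)$, property 3 follows. ∎

A designer might instead spend unlimited time on the public data, and compile a mechanism into a small circuit. Whether this is always possible is equivalent to a standard open question.

**Corollary 2.** *The following are equivalent.*

*(i) There is a polynomial $g$ such that every one-short market $M$ that has a deterministic strategyproof stable mechanism has one computed by a circuit of size at most $g(|M|)$, where $|M|$ is the length of its description.*

*(ii) NEXP ⊆ P/poly.*

*Proof.* Assume (i). Trying all circuits of that size decides the existence problem for one-short markets in exponential time, so NEXP = EXP by Theorem 2. Applying (3) to an EXP-complete language of E gives EXP ⊆ P/poly.

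For the converse, we use the easy witness lemma [12, 21]: if NEXP ⊆ P/poly, then for every exponential-time verifier of a NEXP language, every yes-instance has an accepted witness whose bits are computed from their indices by a polynomial-size circuit. Apply it to the verifier that checks the table of a mechanism. ∎

Hardness also survives a small incentive to lie, now under a complexity assumption.

**Theorem 4.** *There is a polynomial-time constructible family of one-short markets, each having a strategyproof stable mechanism, with the following property. If a polynomial-time randomized algorithm implements an $n^{-5}$-strategyproof cutoff stable mechanism on each of them, then PSPACE = BPP.*

*Proof.* Every PSPACE language has a public-coin interactive proof with perfect completeness [19]. We use this result in the following form. To each input $u$ corresponds a full binary tree of polynomial height $h$. Its leaves have values in $\{0,1\}$, computable in polynomial time. Its levels alternately take the maximum and the average of the two children. The root has value 1 if $u$ is in the language, and at most $1/2$ otherwise.

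Take such trees, of a common height, for a PSPACE-complete language $L$ and for its complement. For each $u\in\{0,1\}^\ell$, introduce a variable $O_u$, and variables $U_a,H_a$ for every node $a$ of the two trees. The constraints are:

| Constraint | Imposed for |
|---|---|
| $U_a\geq1$ | each leaf $a$ of value 1 |
| $H_a+H_a+\bar U_a=1$ | each node $a$ |
| $U_a+\bar U_b\geq1$ | each maximum node $a$ and child $b$ |
| $H_b+H_c+\bar U_a=1$ | each average node $a$ with children $b,c$ |
| $\bar U_a+\bar U_a+O_u\geq1$ | the root $a$ of the tree for $L$ |
| $\bar U_a+\bar U_a+\bar O_u\geq1$ | the root $a$ of the other tree |

They form a system $\Gamma_\ell$ of polynomial size. To solve it, let $U_a$ be the value of $a$, let $H_a=U_a/2$, and let $O_u$ indicate whether $u\in L$. Hence $M(\Gamma_\ell)$ has a strategyproof stable mechanism.

Consider any $\eta$-solution. At a maximum node, $U_a\geq U_b-\eta$ for each child $b$. At an average node, $U_a\geq(U_b+U_c)/2-2\eta$. By induction, a root of value 1 has $U_a\geq1-(2h+1)\eta$. Therefore $O_u$ is within $(4h+3)\eta$ of the indicator of $u\in L$.

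Node names have at least $h$ bits, so $h=O(n)$. For $\varepsilon=n^{-5}$, Theorem 1(c) gives $\eta=O(n^{-2})$. One run of the algorithm at the profile of $O_u$ thus decides whether $u\in L$, with error probability $O(1/n)$. ∎

### 2.3 From Systems to Markets

The proof of Theorem 1 goes through an abstract problem. One agent must be rejected, and nobody may influence her own chance of rejection.

**Definition 8 (Rejection game).** A game has a finite set $I$ of agents. Agent $i$ has a finite nonempty set $A_i$ of *positions* and a list of *boxes*, that is, sets $\prod_{j\neq i}B_j$ with $B_j\subseteq A_j$. A *point* is an element $t\in\prod_iA_i$. Agent $i$ is *exposed* at $t$ if $t_{-i}$ lies in one of her boxes.

The game is *simple* if every agent has exactly one box. Its *size* is the total number of positions and boxes.

A *$\delta$-rule* assigns a number $\pi_i(t)\geq0$ to each agent and point so that:

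- $\sum_{i\in I}\pi_i(t)\leq1$, and the sum over the agents exposed at $t$ is at least $1-\delta$;
- $|\pi_i(t)-\pi_i(t')|\leq\delta$ whenever $t_{-i}=t'_{-i}$.

A *rule* is a $0$-rule, and for a rule we may write $\pi_i(t_{-i})$. It is *integral* if its values lie in $\{0,1\}$.

An integral rule partitions the grid of points into axis-parallel lines, where a line in direction $i$ is allowed if $i$ is exposed on it.

*Proof of Theorem 1.* Apply Lemmas 1, 2 and 3 below, in this order. Each step changes the size by at most a constant factor, and there are at least $|\Gamma|$ agents throughout. Let $s^*$ be the main student of the pointer agent of Lemma 1. Let $\succ^x$ be the profile that Lemma 3 associates with the point $(t^x,\mathbf 0)$.

Part (a) is Lemma 3(iii). Part (b) follows from the three statements (i). Part (c) follows from the three statements (ii), taken in reverse order, each of which multiplies the error by $O(n)$. ∎

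**Lemma 1.** *From a system $\Gamma$, one can build in polynomial time a game of size $O(|\Gamma|)$ with at least $|\Gamma|$ agents, among them an agent $\mathrm{ptr}$. Each variable $x$ has a point $t^x$, computable in polynomial time, and the following hold.*

*(i) If $\Gamma$ has a solution, the game has a rule, which is integral if the solution is.*

*(ii) For every $\delta$-rule, $v(x)=1-\pi_{\mathrm{ptr}}(t^x)$ defines an $O(|\Gamma|\delta)$-solution.*

*Proof.* First enlarge $\Gamma$ so that it also accepts every input where $K=\{r,r'\}$ with $r\neq r'$, the relation is $=$, and $\lambda_{r'}=\bar\lambda_r$. This adds $O(|\Gamma|)$ gates and does not change the solutions. Let $N$ be the new size.

An *address* $w\in\{0,1\}^N$ gives one bit to each input wire and each gate. It thus specifies $\lambda_1(w),\ldots,\lambda_4(w)$, a set $K(w)$ and a relation. Let $J_r\subseteq[N]$ be the bits that encode $\lambda_r$. Call $w$ *active* if every gate bit agrees with the bits feeding that gate and the output bit is 1. Active addresses correspond bijectively to accepted inputs.

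The agents are:

- a *bit agent* for each $j\in[N]$, with position $w_j\in\{0,1\}$;
- four *switches* $\mathrm{sw}_r$, with positions $y_r\in\{0,1\}$;
- the *pointer* $\mathrm{ptr}$, with position $z\in\{0,\ldots,N\}$;
- a *filler*, with a single position.

Write points as $(w,y,z)$, let $e_r$ be the $r$-th unit vector, and set
$$\alpha(w)=(w,\mathbf 0,0),\qquad\gamma_{r,j}(w)=(w,e_r,j)\quad(0\leq j\leq N).$$
Exposure is defined as follows.

- Bit agent $j$ is exposed if $z=j$ and $y=e_r$ for some $r$ with $j\notin J_r$.
- Switch $r$ is exposed if $z=0$, the other switches are at 0, and $r\in K(w)$.
- The pointer is exposed if $y$ is a unit vector.
- The filler is exposed everywhere except at the following *tight* points.

| Tight point | Condition | Agents exposed there |
|---|---|---|
| $\gamma_{r,j}(w)$ | $j\in[N]\setminus J_r$ | the pointer and bit agent $j$ |
| $\alpha(w)$ | $w$ active | the switches $r\in K(w)$ |
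| $\gamma_{r,0}(w)$ | $w$ active, relation $=$, $r\in K(w)$ | the pointer and switch $r$ |

Every agent other than the filler needs $O(1)$ boxes. A point is not tight exactly when one of the following holds:

- at least two switches are at 1;
- $y=\mathbf 0$ and $z\neq0$;
- $y=e_r$ and $z\in J_r$;
- $y=e_r$ and $z=0$, and either $r\notin K(w)$ or the relation is $\geq$;
- $z=0$ and $w$ is inactive.

Inactivity is witnessed by the output bit, or by the at most three bits around one gate. So the filler needs $O(N)$ boxes, and the game has size $O(N)$.

(i) Let $v$ be a solution. For all $w$ and $r$, put
$$\pi_{\mathrm{ptr}}(\gamma_{r,j}(w))=1-v(\lambda_r(w))\quad(0\leq j\leq N),$$
$$\pi_j(\gamma_{r,j}(w))=v(\lambda_r(w))\quad(j\in[N]\setminus J_r).$$
For each active $w$, its constraint lets us choose numbers $b_r\in[0,v(\lambda_r(w))]$, for $r\in K(w)$, that sum to 1. Choose them integral if $v$ is. Put
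$$\pi_{\mathrm{sw}_r}(\alpha(w))=\pi_{\mathrm{sw}_r}(\gamma_{r,0}(w))=b_r .$$
All other values of these agents are zero.

No agent's value depends on her own position. For bit agent $j$, this holds because $\lambda_r$ does not involve $w_j$ when $j\notin J_r$. The values sum to at most 1 at every point, and to exactly 1 at tight points. For the third kind of tight point, note that an equality constraint forces $b_r=v(\lambda_r(w))$. Giving the remainder to the filler yields a rule.

(ii) Let $\pi$ be a $\delta$-rule, and write $a\approx b$ for $|a-b|=O(\delta)$. Define
$$V_r(w)=1-\pi_{\mathrm{ptr}}(\gamma_{r,0}(w)).$$
For $j\in[N]\setminus J_r$, the first row of the table gives
$$\pi_j(\gamma_{r,j}(w))\approx1-\pi_{\mathrm{ptr}}(\gamma_{r,j}(w))\approx V_r(w).$$
Flipping $w_j$ changes the left side by at most $\delta$, so it changes $V_r(w)$ by $O(\delta)$. Let $v_r(\lambda)$ be the value of $V_r$ at the address with $\lambda$ on $J_r$ and zeros elsewhere. Flipping bits one at a time gives
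$$|V_r(w)-v_r(\lambda_r(w))|=O(N\delta).\tag{4}$$

Let $w$ be active. The second row gives $\sum_{r\in K(w)}\pi_{\mathrm{sw}_r}(\alpha(w))\approx1$. Moreover, for $r\in K(w)$,
$$\pi_{\mathrm{sw}_r}(\alpha(w))\approx\pi_{\mathrm{sw}_r}(\gamma_{r,0}(w))\leq V_r(w).$$
If the relation is $=$, the third row shows that the two sides of this inequality differ by at most $\delta$. Together with (4), every accepted input therefore satisfies
$$\sum_{r\in K}v_r(\lambda_r)\bowtie1\quad\text{up to error }O(N\delta).\tag{5}$$

It remains to compare the four functions $v_r$. The added constraints give $v_r(\lambda)+v_{r'}(\bar\lambda)=1\pm O(N\delta)$ for $r\neq r'$. Comparing two indices through a third gives $v_r(\lambda)=v_1(\lambda)\pm O(N\delta)$. Consequently, $v_1(\lambda)+v_1(\bar\lambda)=1\pm O(N\delta)$.

Define $v(x)=v_1(x)$ and $v(\bar x)=1-v_1(x)$. Every $v_r$ is within $O(N\delta)$ of $v$, so by (5), $v$ is an $O(N\delta)$-solution. Finally, take $t^x=\gamma_{1,0}(w)$, where $w$ has $x$ on $J_1$ and zeros elsewhere. ∎

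Priority lists will give us only one box per agent. The next lemma removes the need for more. It allows every line of the old game, and then blocks each unwanted line by forcing another line across it.

**Lemma 2.** *From a game $G$ with agents $I$, one can build in polynomial time a simple game $G'$ whose size is linear in that of $G$, whose agents include $I$, and which has an exposed agent at every point. Each point $t$ of $G$ corresponds to a point $(t,\mathbf 0)$ of $G'$, and the following hold.*

*(i) If $G$ has a rule, so does $G'$, and integrality is preserved.*

*(ii) If $\pi'$ is a $\delta$-rule of $G'$, then $\pi_i(t)=\pi'_i(t,\mathbf 0)$ is a $4|I|\delta$-rule of $G$.*

*Proof.* Give each $i\in I$ an extra position $*$. Add a *guard* $g_i$ with position $k_i\in\{0,1\}$. Add also single-position agents: one agent $f_i$, and one agent $f_{i,B}$ for each box $B$ of $i$ in $G$. Points are written $(t,k)$. Each agent has one box:

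| Agent | Exposed when |
|---|---|
| $i\in I$ | $k=\mathbf 0$ |
| $g_i$ | $t_i=*$ |
| $f_i$ | $k_i=1$ and $t_i\neq*$ |
| $f_{i,B}$ | $k_i=1$ and $t_{-i}\in B$ |

If $k=\mathbf 0$, the agents of $I$ are exposed. If $k_i=1$, then $g_i$ or $f_i$ is. So every point has an exposed agent.

(i) Let $\pi$ be a rule of $G$. Let $\rho_i(t)=\pi_i(t_{-i})$ if $t_{-i}$ contains no star, and $\rho_i(t)=0$ otherwise. Define
$$\pi'_i(t,k)=\begin{cases}\rho_i(t)&\text{if }k=\mathbf 0,\\0&\text{otherwise,}\end{cases}\qquad
\pi'_{g_i}(t,k)=\begin{cases}1-\rho_i(t)&\text{if the first star of }t\text{ is at }i,\\0&\text{otherwise.}\end{cases}$$
These values are positive only for exposed agents, and none depends on the agent's own position. Their sum is as follows.

- With no star, it is 1 if $k=\mathbf 0$, and 0 otherwise.
- With a single star, at $i$, it is 1 if $k=\mathbf 0$, and $1-\rho_i(t)$ otherwise.
- With two or more stars, it is 1.

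If the sum is below 1, pick $j$ with $k_j=1$. If $t_j\neq*$, give the remainder to $f_j$. Otherwise $j$ holds the only star and $\rho_j(t)>0$, so $t_{-j}$ lies in some box $B$ of $j$. Give the remainder to $f_{j,B}$. In both cases the recipient is exposed and has one position, so we obtain a rule.

(ii) Let $t$ be a point of $G$. Only the agents of $I$ are exposed at $(t,\mathbf 0)$, so $1-\delta\leq\sum_{i\in I}\pi_i(t)\leq1$. The condition on an agent's own position is inherited from $\pi'$.

Suppose that $i$ is not exposed at $t$ in $G$, and let $t^*=(*,t_{-i})$. At $(t^*,e_i)$, the only exposed agent is $g_i$. We obtain, in turn,
$$\pi'_{g_i}(t^*,e_i)\geq1-\delta,\qquad\pi'_{g_i}(t^*,\mathbf 0)\geq1-2\delta,\qquad\pi'_i(t^*,\mathbf 0)\leq2\delta,\qquad\pi_i(t)\leq3\delta .$$
The agents exposed in $G$ therefore receive at least $1-\delta-3|I|\delta\geq1-4|I|\delta$. ∎

**Lemma 3.** *From a simple game with agents $I$, one can build in polynomial time a one-short market with $n=2|I|$ students and $|I|+\sum_i|A_i|$ projects. Each agent $i$ has a main student $s_i$, each point $t$ has a profile $\succ^t$ computable in polynomial time, and the following hold.*

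*(i) If the game has a rule, the market has a strategyproof, stable and Pareto efficient mechanism. It is deterministic and group strategyproof if the rule is integral.*

*(ii) For every $\varepsilon$-strategyproof cutoff stable mechanism, $\pi_i(t)=\Pr[s_i\text{ is unmatched at }\succ^t]$ is an $n\varepsilon$-rule.*

*(iii) If every point has an exposed agent, a stable matching can be found in polynomial time at every profile.*

*Proof.* Let $\prod_{j\neq i}B_{ij}$ be the box of $i$. Say that position $a$ of agent $j\neq i$ *protects* $i$ if $a\notin B_{ij}$. Thus $i$ is exposed at $t$ exactly when no $t_j$ protects her.

For each agent $j$, create a *main student* $s_j$, a *shadow* $\hat s_j$, a project $h_j$, and a *block* of projects $P_j=\{p_{j,a}\mid a\in A_j\}$. The priorities are
$$p_{j,a}:\ \hat s_j\ \succ\ \{s_i\mid\text{position }a\text{ of }j\text{ protects }i\}\ \succ\ s_j\ \succ\ \emptyset,\qquad h_j:\ \hat s_j\succ\emptyset .$$
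The middle group is ordered arbitrarily, and students not shown are unacceptable. At the profile $\succ^t$, student $s_j$ lists only $p_{j,t_j}$ and $\hat s_j$ lists only $h_j$. These $n$ projects are distinct.

Main students may also list projects outside their own blocks. The shadows serve to handle such reports.

(i) A student's *top* is her best listed project in $E_s$, if there is one. If some student has no top, match every student who has one to her top. Otherwise, reject one student as described below, and match all the others to their tops.

Call a block *empty* if it contains the top of no main student. Let $\pi$ be the rule.

- Suppose the main students other than $s_i$ have exactly one top in each block $P_j$, $j\neq i$, not necessarily in their own blocks. Write these tops as $p_{j,t_j}$, and reject $s_i$ with probability $\pi_i(t_{-i})$. In every other case, do not reject $s_i$.
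- If some block is empty, reject the shadow of the first empty block with the remaining probability.

*This is a lottery.* Student $s_i$ can be rejected only if all blocks other than $P_i$ are nonempty. When some block is empty, this holds for at most one $i$, so the remaining probability is nonnegative.

When no block is empty, each block contains exactly one main top, and these tops define a point $t$. If the top of $s_i$ is in $P_i$, she is rejected with probability $\pi_i(t)$. If her top is $p_{j,t_j}$ with $j\neq i$, she is not rejected. But then she is eligible for $p_{j,t_j}$, so $t_j$ protects $i$ and $\pi_i(t)=0$. The probabilities thus sum to $\sum_i\pi_i(t)=1$.

*Stability and efficiency.* If nobody is rejected, everyone has her best possible assignment. Otherwise only the rejected student desires anything. All seats are taken, so she has no claim, and matching her would hurt somebody. It remains to exclude envy.

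A rejected shadow $\hat s_j$ is eligible only for $h_j$ and the projects of $P_j$, which are all vacant. A rejected main student $s_i$ is last among the eligible students in her own block. In another block $P_j$, she could only envy the main student at $p_{j,t_j}$, because shadows rank first. Since $\pi_i(t_{-i})>0$, position $t_j$ does not protect $i$, so she is not eligible for that project.

*Incentives.* A student without a top cannot gain. Neither can a student when somebody else has no top. In the remaining case, all reports that have a top give the student the same probability of rejection, and otherwise give her the reported top. A report without a top gives her $\emptyset$. Truth-telling is therefore optimal.

If the rule is integral, the mechanism is deterministic, and only the rejected student can gain from a joint misreport. Her partners must keep their assignments, so they must report their true tops. She then remains unmatched. Hence the mechanism is group strategyproof.

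(ii) Whenever every student has a top, a cutoff stable matching leaves exactly one student unmatched. Indeed, if two were unmatched, every desired pair would be claiming. There would be such a pair, and cutoff stability would fail.

Fix a point $t$ and a student $s$, and let $p$ be the project she lists at $\succ^t$. Take $p'\in E_s\setminus\{p\}$. Let $\succ'$ be the profile obtained from $\succ^t$ by letting $s$ list $p\succ p'$.

At $\succ'$, student $s$ is never matched to $p'$. If she were, $(s,p)$ would be a claiming pair, and nobody else lists $p$. Let $q$ be the probability that she gets $p$ at $\succ'$. Since she could submit this list when the true profile is $\succ^t$,
$$q\leq\Pr[s\text{ is matched at }\succ^t]+\varepsilon .\tag{6}$$

First take $s=s_i$ and $p'=p_{i,a}$ with $a\neq t_i$, and let $t'=(a,t_{-i})$. At $\succ'$, she gets $p'$ or better with probability $q$. By listing only $p'$, she would get it with probability $1-\pi_i(t')$. With (6),
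$$1-\pi_i(t')\leq q+\varepsilon\leq1-\pi_i(t)+2\varepsilon .$$
Exchanging $t$ and $t'$ gives $|\pi_i(t)-\pi_i(t')|\leq2\varepsilon\leq n\varepsilon$.

Next let $s$ be either a shadow $\hat s_j$, or a main student $s_i$ such that some $t_j$ protects $i$. Take $p'=p_{j,t_j}$, where $s$ outranks $s_j$. If $s$ were unmatched at $\succ'$, then $s_j$ would be matched to $p'$, and $(s,p')$ would be envious. Hence $q=1$, and by (6), $s$ is unmatched at $\succ^t$ with probability at most $\varepsilon$.

Exactly one student is unmatched at $\succ^t$. So the values $\pi_i(t)$ sum to at most 1, and those of the exposed agents sum to at least $1-n\varepsilon$.

(iii) If some student has no top, proceed as in (i). If some block is empty, reject its shadow. Otherwise the main tops define a point $t$, and we reject $s_i$ for an agent $i$ exposed at $t$. Everyone else gets her top. The stability argument of (i) applies, since it only used that no $t_j$ protects $i$. ∎

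## 3 Related Work

Ismaili [13] studies SPR at one given profile. He shows that finding a nonwasteful matching is $\mathrm{FP}^{\mathrm{NP}}[\log]$-hard, and that deciding whether a stable matching exists is $\mathrm{NP}^{\mathrm{NP}}$-complete. His reductions draw their hardness from partitioning the resources. In our markets, feasibility and stability are easy at every profile, and the hardness comes from the incentive constraints that link the profiles.

One-short markets are special cases of regional caps [14, 15], supervisor budgets [2] and hereditary constraints [10], so our lower bounds apply to those models. What we call stability is called strong stability in [2, 14, 15]. Aziz, Baychkov and Biró [2] show that its existence at a given profile is NP-complete under regional caps, and introduce cutoff stability. Cho et al. [4] prove that cutoff stability and strategyproofness are incompatible in general. The step that appends a second project to a list, in Lemma 3(ii), comes from their proof, and Kamada and Kojima [15] use a similar example for strong stability. Other work relaxes fairness or nonwastefulness, for SPR [16] and for hereditary constraints [4, 10, 20]. To our knowledge, neither the complexity of deciding existence for given priorities nor the cost of running such a mechanism had been determined.

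With fixed capacities, Ergin [8] characterizes the priorities under which deferred acceptance is efficient and group strategyproof by an acyclicity condition. Corollary 1 rules out a characterization of that kind for strategyproof stability with movable seats.

Our theorems do not extend to *weak* stability, under which a claim counts only if a seat can be added without freeing the student's current one. One-short markets always have a polynomial-time strategyproof weakly stable mechanism [14]. Under general hereditary constraints such a mechanism may not exist [5], and we leave the complexity of that question open.

Rejection rules are impartial selection rules in the sense of Holzman and Moulin [11]. They are also close to the mechanisms of Root and Ahn [18], whose two-agent local dictator must be constant along rows and columns of infeasible allocations. Conitzer and Sandholm [6] show that, for explicitly listed types and outcomes, deterministic mechanism design without payments is NP-complete, while randomized design is a linear program. Theorem 2 finds the same division one exponential higher, although a one-short market is described by priority lists alone. Systems are a linear variant of the oracle satisfiability problem of Babai, Fortnow and Lund [3]. Querying several copies of an assignment and testing their consistency is a standard idea from multi-prover proofs.

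Separations between truthful and unrestricted algorithms are known for public projects and combinatorial auctions [17, 1, 7]. They concern welfare approximation with payments, and either count communication about exponentially long valuations or rest on a complexity assumption. For classical matching mechanisms, which run in polynomial time, Gonczarowski and Thomas [9] study structural measures of complexity. In Theorem 3, the whole input has polynomial length, and the bound on running time is unconditional.
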